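# Sampled Counter Braids: Rate–Distortion Limits for Counting Large Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*— Counter Braids counts network flows exactly, in a memory that approaches the entropy of the flow sizes. We ask how much memory is needed when approximate sizes suffice, and show that the answer is not Shannon's rate–distortion function.**

**Consider independent, identically distributed flows of up to about $N$ packets, the nonzero ones typically of size $N^{1-o(1)}$. Packets arrive in arbitrary order, sizes may deviate from the model by $N^{1-\alpha}$, and the root mean square error must be at most $N^{1-\alpha+o(1)}$. We prove that every one-pass algorithm needs $(R+\beta\min\{\alpha,1-\alpha\}-o(1))\log N$ bits per flow. Here $R$ is the Shannon rate of the source and $\beta$ is its dimensionality reduction rate. A two-layer braid with sampled or weighted edges attains the bound if $\alpha\le 1/2$, and for all $0<\alpha<1$ if the entropy profile of the source is convex. For a fixed law of information dimension $d$, the optimal coefficient is $d\min\{2\alpha,1\}$, whereas Shannon's is $d\alpha$.**

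## I. Introduction

A router that measures per-flow traffic must update a small, fast memory at every packet. Counter Braids (CB) [1] does so with layers of shared counters, each layer collecting the overflows of the one below. For exact counting, compressing on the fly costs nothing: under mild assumptions on the flow sizes, CB attains their entropy [2].

Lu, Montanari and Prabhakar [3] distinguish the *compression rate*, measured in bits per flow, from the *dimensionality reduction rate* (d-rate), measured in counters per flow. They analyze the second under message passing and propose this as a step towards the first; see also [4]. Within CB, the two rates are linked by design. It is not evident that a d-rate should constrain an arbitrary counting algorithm.

We show that it does once errors are allowed. For large flows of a common scale, and under the conditions of Theorem 1,

$$\text{optimal bits per flow}\;\approx\;\text{Shannon rate}\;+\;\text{d-rate}\times\text{guard bits per counter}.$$

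To see what the guard bits are, count up to $N$ packets, recording each with probability $1/\Delta$. The error is about $\sqrt{N\Delta}$, so error $N^{1-\alpha}$ calls for $\Delta=\max\{N^{1-2\alpha},1\}$. The counter must therefore hold $\min\{\alpha,1-\alpha\}\log N$ bits below the precision of its answer. Sharing counters reduces the number of such bits. Our lower bound says that nothing reduces it further, even nonlinear recoding of the whole memory after each packet.

### A. Comparison with Compressed Sensing and Approximate Counting

Rényi's information dimension [5] governs both high-resolution source coding [6] and the number of measurements in compressed sensing [7], [8]. In those problems the encoder is handed the signal. A counting algorithm has to accumulate it in finite memory.

Approximate counting begins with Morris [9]. Its worst-case space complexity was studied for one counter in [10] and for many counters in [11], [12]. These results determine the dependence on the accuracy up to a constant factor, and do not treat general source laws. Randomized increments have been combined with shared counters before, for example in [16].

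Accumulating a sum is also known to cost more than describing it in particular problems. Examples are the coin problem of Braverman, Garg and Woodruff [13], streaming mean estimation [14], and summation of Gaussian vectors over a network [15]. We determine the exact leading term of this cost for a general class of sources, including sparse and singular ones.

Our hard streams adapt those of Aden-Ali, Han, Nelson and Yu [11], who interleave bursts of many sizes and charge the memory for the latest burst of each size. As in [11], [13], conditioning on memory states leaves the inputs independent. Comparing entropies between scales is familiar from fractal geometry [17]. The new step uses the entropy power inequality to transfer information from the digits of a sum to the digits of its summands, with no loss in the leading constant.

### B. Main Results

Logarithms are to base 2, and $L=\log N$. A *stream* is a finite sequence of flow indices in $\{1,\dots,n\}$, and $f_i$ is the number of occurrences of $i$.

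**Definition 1.** (Counting scheme) *A scheme with $b$ bits per flow has at most $2^{nb}$ states. Its next state is a function of the current state, the arriving index, fresh random bits and a random seed. Its estimate $\widehat f$ is a function of the final state and the seed. The seed is not charged to the memory, the randomness is independent of the stream, and computation is unrestricted.*

A *source* specifies, for each $N$, a random variable $X\in[0,1)$. The nominal flow size is $NX$. We assume that the *entropy profile*

$$R(u)=\lim_{N\to\infty}\frac{H(\lfloor N^uX\rfloor)}{\log N},\qquad 0\le u\le1,$$

exists. Refining a uniform quantizer by a factor $t\ge1$ changes its entropy by between $-O(1)$ and $\log t+O(1)$. Hence $R$ is nondecreasing and 1-Lipschitz, with $R(0)=0$.

The source is *single-scale* if $\mathbb P(0<X<N^{-\eta})\to0$ for every $\eta>0$. This holds whenever the law of $X$ does not depend on $N$.

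**Definition 2.** (Achievable rate) *Let $0<\alpha<1$ and $w=N^{1-\alpha}$, and let $X_1,\dots,X_n$ be independent copies of $X$. A random stream, depending on them in any way, is admissible if $|f_i-NX_i|\le w$ for all $i$. A rate $r$ is achievable if, for every $\gamma>0$, all large $N$, and then all large $n$, some scheme with $(r+\gamma)L$ bits per flow satisfies*

$$\frac1n\,\mathbb E\|\widehat f-f\|_2^2\le w^2N^{2\gamma}$$

*on every admissible stream. The infimum of the achievable rates is $r_*(\alpha)$.*

As in stable compressed sensing, the signal need only be close to the model. An encoder that sees the final vector needs rate $R(\alpha)$, which it attains by naming a typical quantized vector near $f$. Define

$$\bar\alpha=\min\{\alpha,1-\alpha\},\qquad \beta(\alpha)=\sup_{0<u<\alpha}\frac{R(\alpha)-R(u)}{\alpha-u}.$$

We call $\beta(\alpha)$ the *d-rate of the source*. Once the flows are known to precision $u$, about $(R(\alpha)-R(u))L$ bits per flow are missing. A linear measurement of precision $\alpha$ supplies at most about $(\alpha-u)L$ of them.

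**Theorem 1.** *For every single-scale source with profile $R$, and every $0<\alpha<1$,*

$$r_*(\alpha)\ \ge\ R(\alpha)+\bar\alpha\,\beta(\alpha).\tag{1}$$

*Equality holds if $\alpha\le1/2$, or if $R$ is convex on $[0,\alpha]$.*

Convexity says that less significant digits carry at least as much new entropy as more significant ones. It is analogous to the decreasing digit entropy assumed in [2].

Since $\beta(\alpha)\ge R(\alpha)/\alpha$, (1) gives $r_*(\alpha)\ge\min\{2,1/\alpha\}R(\alpha)$. A positive Shannon rate is thus never achievable for these sources when $\alpha<1$.

A fixed law has information dimension $d$ if $H(\lfloor tX\rfloor)/\log t\to d$ as $t\to\infty$. Its profile is then $R(u)=du$, which gives the following.

**Corollary 1.** *For a fixed law on $[0,1)$ with information dimension $d$, and every $0<\alpha<1$,*

$$r_*(\alpha)=d\,\min\{2\alpha,1\}.$$

For sparse signals that vanish with probability $1-\epsilon$ and otherwise have a density, $d=\epsilon$ [5]. Counting them with error $\sqrt N$ already takes $\epsilon\log N$ bits per flow. To leading order, this is the entropy of $\lfloor NX\rfloor$.

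The ratio to the Shannon rate can be arbitrarily large. Take $X$ uniform on $[\frac12,\frac12+\frac12N^{-u_0})$ with $0<u_0<1$, so that $R(u)=\max\{u-u_0,0\}$. Then $r_*(\alpha)=0$ for $\alpha\le u_0$, and $r_*(\alpha)=\alpha-u_0+\bar\alpha$ for $\alpha>u_0$. The optimal rate jumps, although the Shannon rate is continuous.

Our second result needs neither independence nor a common scale. Up to a lower order term, at most half of any memory can be information about the mantissas of large flows.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $0<\delta\le1/3$. Let $x$ be any bounded random vector of $n$ nonnegative integers whose nonzero entries are at least $2\delta^{-2}$, and let $\lambda$ be the vector of their binary lengths. There is a random stream with $x_i\le f_i\le(1+\delta)x_i$ on which every scheme with $b$ bits per flow satisfies*

$$I(x;\widehat f\mid\lambda)\le n\Big(\frac b2+C\sqrt{\log(1/\delta)}\Big).$$

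Thus, for any distortion measure between $x$ and $\widehat f$, these streams require twice the rate–distortion function of $x$ given $\lambda$, less $O(\sqrt{\log(1/\delta)})$ bits per flow.

## II. Proof Overview

We first describe the braid and fix notation. Section II-C states an achievability theorem and an information inequality, and derives the main results from them.

### A. The Two-Layer Sampled Braid

Write $\beta=\beta(\alpha)$. Fix an integer $s\ge4$ and set

$$\tau=1/s,\qquad q=\lfloor N^{\alpha/s^2}\rfloor,\qquad \kappa=\lceil L^2\rceil,\qquad m=\Big\lceil\frac{(\beta+3\tau)\kappa}{1-2\tau}\Big\rceil .$$

There are two cases.

- *Sampled case* ($\alpha\le1/2$): $Q=q^{s^2}$ and $\Delta=QN^{1-2\alpha}$.
- *Weighted case* ($\alpha>1/2$, $R$ convex on $[0,\alpha]$): $Q=q^s$ and $\Delta=1$.

Split the flows into blocks of size $\kappa$, and count any leftover flows exactly. Each block has a first layer of $m$ counters modulo $D=\lceil Qw/\Delta\rceil$. Its second layer is one register modulo a prime $p$, where

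$$N^3\Gamma\le p\le 3N^3\Gamma,\qquad \Gamma=N^{\kappa(R(\alpha)+\tau)}(21\kappa)^m .$$

**Exhibit 1: Updating one block**

1. The seed supplies independent weights $A_{ai}$, uniform on $\{1,\dots,Q\}$, and $\theta_a$, uniform modulo $p$. Both layers start at zero.
2. A packet of flow $i$ updates every first-layer counter $a$. In the sampled case it adds 1 with probability $A_{ai}/\Delta$, independently. In the weighted case it adds $A_{ai}$.
3. Each overflow of counter $a$ adds $\theta_a$ to the second layer.

A packet touches $O(\log^2N)$ counters, whatever the value of $n$. The first layer holds only guard bits, and the decoder never reads it.

### B. Notations

We write $H$ for entropy, $h$ for differential entropy, and $G$ for a standard Gaussian vector independent of everything else. The letter $C$ denotes absolute constants. We use three standard facts [18].

**(F1)** A real variable of variance $\sigma^2$ has $h\le\frac12\log(2\pi e\sigma^2)$. If an integer variable $Y$ can be estimated from $T$ with mean square error $\sigma^2$, then $H(Y|T)\le\frac12\log(2\pi e(\sigma^2+\frac1{12}))$.

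**(F2)** If $T$ is a function of $T'$, and $G'$ is a Gaussian vector independent of $(Y,T')$, then

$$0\le h(Y+G'|T)-h(Y|T)\le h(Y+G'|T')-h(Y|T').$$

Indeed, the two differences equal $I(G';Y+G',T)$ and $I(G';Y+G',T')$.

**(F3)** For independent vectors $Y_1,\dots,Y_T$ in $\mathbb R^n$ with finite differential entropies, the entropy power inequality states that $2^{2h(\sum Y_t)/n}\ge\sum_t2^{2h(Y_t)/n}$. Consequently

$$h\Big(\sum_tY_t\Big)\ge\frac1T\sum_th(Y_t)+\frac n2\log T.$$

### C. Proof of Main Results

**Theorem 3.** *For a source with profile $R$, the braids of Section II-A achieve the rate $R(\alpha)+\bar\alpha\beta(\alpha)$ if $\alpha\le1/2$, or if $R$ is convex on $[0,\alpha]$.*

For the lower bounds, take integers $K\ge1$, $g\ge0$ and $B_1,\dots,B_n\ge1$. Put

$$J=K+g,\qquad W_i=B_i2^J,\qquad \Lambda_i=JW_i\max\{1,2^{g-K}\}.$$

For a vector $x$ of nonnegative integers, call $i$ *active* if $x_i\ge\Lambda_i$. Define the *coarse part* $\bar x$ by $\bar x_i=W_i\lfloor x_i/W_i\rfloor$ for active $i$, and $\bar x_i=x_i$ otherwise.

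**Theorem 4.** *For every bounded random vector $x$ of nonnegative integers, there is a random stream with $0\le f_i-x_i<B_i2^g$, and $f_i=x_i$ for inactive $i$, on which every scheme with $b$ bits per flow satisfies*

$$I(x;\widehat f)\le\frac KJ\,nb+\frac gJ\,H(\bar x)+Cn\sqrt J.\tag{2}$$

*Proof of Theorem 1.* By Theorem 3, it suffices to prove (1). Let $r$ be achievable, and fix $0<u<\alpha$ and $0<\eta<\bar\alpha$. Apply Theorem 4 with

$$x_i=\lfloor NX_i\rfloor,\quad K=\lfloor(\alpha-u)L\rfloor,\quad g=\lfloor(\bar\alpha-\eta)L\rfloor,\quad B_i=B=\lfloor w2^{-g}\rfloor .$$

We have $B\ge1$ because $\bar\alpha\le1-\alpha$. Also $w/2\le B2^g\le w$, so the stream is admissible. Since $\bar\alpha\le\alpha$,

$$N^{1-u}/4\le W_i\le N^{1-u},\qquad \Lambda_i\le JN^{1-\min\{u,\eta\}}.$$

The single-scale assumption therefore gives

$$H(\bar x_i)\le H(\lfloor x_i/W_i\rfloor)+1+\mathbb P(0<x_i<\Lambda_i)\,L=(R(u)+o(1))L.$$

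Take a scheme as in Definition 2, and let $y_i=\lfloor x_i/(B2^g)\rfloor$. Then $H(y)=n(R(\alpha)+o(1))L$. Since $|y_i-f_i/(B2^g)|\le2$, (F1) and concavity give $H(y|\widehat f)\le n(\gamma L+C)$. Hence $I(x;\widehat f)\ge n(R(\alpha)-\gamma-o(1))L$, and (2) yields

$$R(\alpha)-\gamma\le\frac KJ(r+\gamma)+\frac gJR(u)+o(1).$$

Letting $N\to\infty$ and then $\gamma\to0$, we obtain

$$r\ge R(\alpha)+(\bar\alpha-\eta)\frac{R(\alpha)-R(u)}{\alpha-u}.$$

Now let $\eta\to0$ and take the supremum over $u$. ■

*Proof of Theorem 2.* Condition on $\lambda$. Each nonzero $x_i$ then lies in a known interval $[N_i,2N_i)$ with $N_i\ge\delta^{-2}$. Let $K=g$ be the largest integer with $2K4^K\le\delta^{-2}$, so that $1\le K\le\log(1/\delta)$. Put $B_i=\lfloor\delta^2N_i\rfloor$, and $B_i=1$ for the zero flows.

For each nonzero flow,

$$B_i2^g\le\delta N_i,\qquad \Lambda_i\le N_i,\qquad W_i\ge \frac{N_i}{16(K+1)}.$$

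Each $\bar x_i$ thus takes $O(K)$ values. Apply (2) with $J=2K$, and average over $\lambda$. ■

Sections III and IV prove Theorem 4, and Section V proves Theorem 3.

## III. Information in a Tree of Increments

Fix integers $1\le K\le J$. For $1\le j\le J$, let $k_j=\lceil jK/J\rceil$. Then $k_1=1$ and $k_{j+1}-k_j\in\{0,1\}$.

**Definition 3.** (Increment tree) *The root has depth 1 and the leaves have depth $J$. A node of depth $j<J$ has four children if $k_{j+1}=k_j$, and one child otherwise. Each node $v$ has an independent label $\xi_v$, uniform on $\{0,1\}^n$. Writing $|v|$ for its depth, set*

$$Z=\sum_v2^{-|v|}\xi_v .$$

There are $T_j=4^{j-k_j}$ nodes of depth $j$. Therefore

$$0\le Z_i\le\sum_j2^{j-2k_j}\le J\max\{1,2^{J-2K}\},\qquad \operatorname{Var}Z_i\le J.\tag{3}$$

An increment of depth $j$ has size $2^{-j}$, while the sum of all such increments fluctuates on the scale $2^{-k_j}$. We show that knowing digit $k_j$ of the sum requires remembering digit $j$ of the increments.

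A *reader* visits the nodes in depth-first order, parents before children. It starts from a fixed state. Its state $S_v$ after node $v$ is a deterministic function of $v$, $\xi_v$ and the preceding state. Let $S$ be its final state, and let $M$ be the average of $H(S_\ell)$ over the leaves $\ell$. Put

$$\varphi(k)=h(Z+2^{-k}G\mid S).$$

**Lemma 1.** *Every reader satisfies*

$$\varphi(0)-\varphi(K)\le\frac KJM+8n\sqrt K .$$

*Proof.* Let $\rho_k=\varphi(k-1)-\varphi(k)$. Applying (F2) with $T'=(S,Z)$ gives $0\le\rho_k\le n$.

For a leaf $\ell$, let $v_1,\dots,v_J=\ell$ be the path from the root. Define $I_j$ as the average over leaves of

$$I\big(\xi_{v_j};S_\ell\ \big|\ \xi_v:\ v\notin\{v_j,\dots,v_J\}\big).$$

By the chain rule, $\sum_{j=1}^JI_j\le M$. Set $I_j=n$ for $j>J$. We claim that, for $1\le j\le J$ and $t\ge1$,

$$\rho_{k_j}+\dots+\rho_{k_j+t-1}\le I_j+\dots+I_{j+t-1}+3n.\tag{4}$$

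Since $\rho_k\le n$, it suffices to prove (4) when $j+t-1\le J$.

*Step 1: Conditional independence.* Fix a sequence of child choices leading from depth $j$ to depth $J$. From each node $v$ of depth $j$, it defines a path $\pi(v)=(v_j,\dots,v_J)$ from $v_j=v$ to a leaf $\ell(v)$. Let $\mathcal G$ consist of all labels off these $T_j$ paths, together with all the states $S_{\ell(v)}$.

Outside the time intervals from $v$ to $\ell(v)$, the reader sees only labels in $\mathcal G$. Hence $\mathcal G$ determines $S$, and the state on entering each $v$.

Conditioning on $\mathcal G$ imposes one constraint per path: its labels must lead from a prescribed entering state to the prescribed $S_{\ell(v)}$. The label sequences of different paths are therefore independent given $\mathcal G$, each uniform over the solutions of its constraint. For a single path, conditioning instead on $S_{\ell(v)}$ and all labels off $\pi(v)$ gives the same distribution.

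Let $P_v$ be the integer vector with binary digits $\xi_{v_j},\dots,\xi_{v_{j+t-1}}$, most significant first. Let $\bar H$ be the average of $H(P_v|\mathcal G)$ over $v$. A uniform node of depth $j$ and a uniform sequence of child choices give a uniform leaf. By the chain rule,

$$\text{the average of }\ nt-\bar H\ \text{ over child choices is }\ I_j+\dots+I_{j+t-1}.\tag{5}$$

*Step 2: Entropy of the sum.* The contribution of $\pi(v)$ to $Z$ is

$$Z^{v}=2^{-(j+t-1)}(P_v+\zeta_v),$$

where $\zeta_v$ is uniform on a dyadic grid in $[0,1)^n$. Unconditionally, the coordinates of $\zeta_v$ have variance at most $1/12$, and those of $Z^v$ have variance at most $4^{1-j}/12$. Moreover, $\mathcal G$ determines $Z-\sum_vZ^v$.

Write $\varphi_{\mathcal G}(k)=h(Z+2^{-k}G\mid\mathcal G)$. Subtract the known part of $Z$, drop the conditioning, and use (F1). Since $T_j4^{1-j}=4^{1-k_j}$, we get

$$\varphi_{\mathcal G}(k_j-1)\le\frac n2\log\Big(2\pi e\cdot\frac{13}{12}\Big)-n(k_j-1).\tag{6}$$

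For a lower bound, let $Y_v=P_v+\zeta_v+G_v$, with independent standard Gaussian vectors $G_v$. By (F1), $H(P_v|Y_v)\le\frac n2\log(2\pi e\cdot\frac76)$. Thus

$$\begin{aligned}
h(Y_v|\mathcal G)&=h(Y_v|P_v,\mathcal G)+I(P_v;Y_v|\mathcal G)\\
&\ge h(G_v)+H(P_v|\mathcal G)-H(P_v|Y_v)\\
&\ge H(P_v|\mathcal G)-\tfrac n2\log\tfrac76 .
\end{aligned}$$

The $Y_v$ are independent given $\mathcal G$. The vector $2^{-(j+t-1)}\sum_vY_v$ equals $\sum_vZ^v$ plus independent Gaussian noise of standard deviation $2^{-(k_j+t-1)}$. Applying (F3) for each value of $\mathcal G$ gives

$$\varphi_{\mathcal G}(k_j+t-1)\ge\bar H-\frac n2\log\frac76-n(k_j+t-1).\tag{7}$$

Since $\mathcal G$ determines $S$, (F2) bounds the left side of (4) by $\varphi_{\mathcal G}(k_j-1)-\varphi_{\mathcal G}(k_j+t-1)$. By (6) and (7), this is at most $nt-\bar H+3n$. Averaging as in (5) proves (4).

*Step 3: Summing over depths.* Take $t=\lceil\sqrt K\rceil$, and sum (4) over $j=1,\dots,J$. The right sides total at most $tM+t^2n+3nJ$. For $t\le k\le K$, the term $\rho_k$ occurs

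$$\lfloor kJ/K\rfloor-\lfloor(k-t)J/K\rfloor\ge tJ/K-1$$

times on the left. Using $0\le\rho_k\le n$ and $K\le J$, we obtain

$$\frac{tJ}K\sum_{k=t}^K\rho_k\le tM+t^2n+4nJ.$$

Adding the first $t-1$ terms gives

$$\sum_{k=1}^K\rho_k\le\frac KJM+2tn+\frac{4nK}t\le\frac KJM+8n\sqrt K.\qquad■$$

## IV. Embedding the Tree in a Stream

We prove Theorem 4. Let $\mathcal A$ be the set of active flows. It is determined by $\bar x$, because $W_i$ divides $\Lambda_i$.

Independently of $x$ and of each other, draw the increment tree and variables $V_i$ uniform on $\{0,\dots,B_i2^g-1\}$. The stream has three phases. Within each batch below, packets are sent in order of flow index.

1. Send $\bar x_i-\Lambda_i$ packets of each active flow, and $x_i$ packets of each inactive flow.
2. For each node $v$ in depth-first order, send $W_i2^{-|v|}\xi_{v,i}$ packets of each active flow.
3. Send $U_i=(x_i-\bar x_i)+V_i+(\Lambda_i-W_iZ_i)$ packets of each active flow.

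By (3), all these numbers are nonnegative integers. The final size is $x_i+V_i$ for an active flow, and $x_i$ otherwise.

Give each batch its own independent tape of fresh random bits. This does not change the law of the run. The seed and the tapes are independent of the stream and of $x$, so it suffices to prove (2) for each fixed value of them. The scheme is then deterministic.

Let $S_v$ be its state after node $v$, let $S$ be its state after phase 2, and let $U=(U_i)_{i\in\mathcal A}$. The estimate is a function of $(S,\mathcal A,U)$. Therefore

$$I(x;\widehat f)\le I(x;S,\mathcal A)+H(U|\mathcal A)-H(U|S,x).\tag{8}$$

We bound the three terms in turn.

*First term.* For any leaf $\ell$, the state $S$ is a function of $S_\ell$, $\mathcal A$ and later labels. Those labels are independent of $(x,S_\ell)$. Also, $S_\ell$ depends on $x$ only through $\bar x$. Hence

$$I(x;S,\mathcal A)\le I(x;S_\ell,\mathcal A)\le I(\bar x;S_\ell)+n.\tag{9}$$

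*Second term.* Given $\mathcal A$, each $U_i$ has variance at most $(J+1)W_i^2$, by (3). By (F1),

$$H(U|\mathcal A)\le\mathbb E\sum_{i\in\mathcal A}\log W_i+Cn\sqrt J.\tag{10}$$

*Third term.* Restrict all vectors to $\mathcal A$, and let $W$ be the diagonal matrix with entries $W_i$. Given $\bar x$, the triple $(V,Z,S)$ is independent of $x$. Hence

$$H(U|S,x)=H(V-WZ\mid S,\bar x).$$

Fix the value of $\bar x$. During phase 2 the scheme is then a reader in dimension $|\mathcal A|$.

Let $V'$ be $V$ plus independent noise uniform on the unit cube, so that $V_i'$ is uniform on $[0,2^{-K}W_i)$. Let $G'=2^{-K}WG$. By (F2) with $T'=(S,Z)$, and then (F1),

$$h(V'-WZ-G'|S)-h(V'-WZ|S)\le h(V'-G')-h(V')\le3n.$$

Since $V-WZ$ is an integer vector,

$$\begin{aligned}
H(V-WZ|S)=h(V'-WZ|S)&\ge h(WZ+G'|S)-3n\\
&=\sum_{i\in\mathcal A}\log W_i+\varphi(K)-3n.
\end{aligned}$$

Apply Lemma 1, use $\varphi(0)\ge h(G)\ge0$, and average over $\bar x$. Writing $\operatorname{avg}_\ell$ for the average over leaves, we get

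$$H(U|S,x)\ge\mathbb E\sum_{i\in\mathcal A}\log W_i-\frac KJ\operatorname{avg}_\ell H(S_\ell|\bar x)-Cn\sqrt J.\tag{11}$$

Substituting (9)–(11) into (8) gives

$$\begin{aligned}
I(x;\widehat f)&\le\operatorname{avg}_\ell\Big[I(\bar x;S_\ell)+\frac KJH(S_\ell|\bar x)\Big]+Cn\sqrt J\\
&=\operatorname{avg}_\ell\Big[\frac KJH(S_\ell)+\frac gJI(\bar x;S_\ell)\Big]+Cn\sqrt J .
\end{aligned}$$

Finally, $H(S_\ell)\le nb$ and $I(\bar x;S_\ell)\le H(\bar x)$. This proves (2). ■

## V. Decoding the Braid

We prove Theorem 3. Consider one block, and write $X$ and $f$ for its vectors of length $\kappa$. Norms in this section are maximum norms. The integer $s$ is fixed and $N$ is large, so that

$$w\le Nq^{-s^2}\le2w,\qquad Qw\le\Delta D\le2Qw,\qquad f_i\le2N.$$

The decoder first recovers the overflow counts from the second layer. It then recovers the flows, starting with their most significant digits.

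### A. Measurement Noise and Typical Vectors

Let $Y_a$ be the total added to counter $a$, and let $c_a=\lfloor Y_a/D\rfloor$ be its number of overflows. In the weighted case, $\Delta Y=Af$.

In the sampled case, given $A$ and the stream, $Y_a$ is a sum of independent Bernoulli variables. Its mean is $(Af)_a/\Delta\le2\kappa N^{2\alpha}$. Since $Qw/\Delta=N^\alpha$, Bernstein's inequality gives

$$\mathbb P\big(|\Delta Y_a-(Af)_a|>\kappa Qw\big)\le2e^{-\kappa/5}.$$

Admissibility gives $\|A(f-NX)\|\le\kappa Qw$. In both cases, then, the vector $z=\Delta Dc/N$ satisfies

$$\|z-AX\|\le4\kappa Qq^{-s^2}\tag{12}$$

except with probability at most $2me^{-\kappa/5}$.

For $0\le t\le s^2$, put $[y]_t=q^{-t}\lfloor q^ty\rfloor$ and $R_t=R(\alpha t/s^2)$. For $t<t'\le s^2$, call a possible value $y$ of $[X]_{t'}$ *$(t,t')$-typical* if

$$\mathbb P\big([X]_{t'}=y\ \big|\ [X]_t=[y]_t\big)\ge N^{-\kappa(R_{t'}-R_t)}q^{-\kappa\tau(t'-t)}.\tag{13}$$

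For each value of $[y]_t$, the number of typical $y$ is at most the reciprocal of the right side.

At $y=[X]_{t'}$, minus the logarithm of the left side is a sum of $\kappa$ independent nonnegative variables, each of mean $(R_{t'}-R_t+o(1))L$. Each exceeds $4L$ with probability at most $N^{-3}$, since a coordinate has at most $N$ possible values. Truncate them at $4L$ and apply Hoeffding's inequality. It follows that $[X]_{t'}$ is $(t,t')$-typical except with probability

$$\kappa N^{-3}+e^{-\Omega(\kappa)}=o(N^{-2}).\tag{14}$$

The number of pairs $(t,t')$ does not depend on $N$.

### B. Recovering the Overflows

Let $\mathcal K$ be the set of $c'\in\mathbb Z^m$ such that

$$\|\Delta Dc'/N-Ay\|\le5\kappa Qq^{-s^2}$$

for some $(0,s^2)$-typical $y$. Each $y$ allows at most $21\kappa$ values per coordinate, so $|\mathcal K|\le\Gamma$. If (12) holds and $[X]_{s^2}$ is $(0,s^2)$-typical, then $c\in\mathcal K$.

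The entries of vectors in $\mathcal K$ have absolute value at most $6\kappa N<p/2$. Distinct members of $\mathcal K$ therefore remain distinct modulo $p$.

The second layer holds $\sum_a\theta_ac_a\bmod p$, and $\theta$ is independent of $(c,\mathcal K)$. Given $c\in\mathcal K$, another member produces the same value with probability at most $\Gamma/p\le N^{-3}$. Otherwise, searching $\mathcal K$ recovers $c$, and hence $z$.

### C. Recovering the Flows

Start from $y^{(0)}=0$. For $t=0,\dots,s^2-s$, let $t'=s^2$ in the sampled case and $t'=t+s$ in the weighted case. Choose for $y^{(t+1)}$ any $(t,t')$-typical $y$ such that

$$\|y-y^{(t)}\|\le2q^{-t},\qquad \|z-Ay\|\le5\kappa Qq^{-t'}.\tag{15}$$

Output $\widehat f=Ny^{(s^2-s+1)}$. If any search fails, output zero.

We show by induction that $\|y^{(t)}-X\|\le q^{-t}$, outside a set of small probability. Suppose that this holds at stage $t$, that (12) holds, and that $[X]_{t'}$ is $(t,t')$-typical. Then $[X]_{t'}$ satisfies (15). The induction can therefore fail only if some $(t,t')$-typical $y$ satisfies

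$$q^{-t-1}<\|y-X\|\le3q^{-t},\qquad \|A(y-X)\|\le9\kappa Qq^{-t'}.\tag{16}$$

We bound the probability of (16) given $X$. Put $\psi=q^{t'-t}$, so that $q^s\le\psi\le Q$. We have

$$R_{t'}-R_t\le\beta\alpha(t'-t)/s^2 .$$

In the sampled case, this follows from the definition of $\beta$, using continuity for $t=0$. In the weighted case, convexity bounds the slope over $[t,t']$ by the slope over $[t,s^2]$, with the same conclusion. Hence $N^{R_{t'}-R_t}\le2\psi^\beta$.

The first condition in (16) leaves at most $7^\kappa$ values of $[y]_t$. By (13), it leaves at most $14^\kappa\psi^{\kappa(\beta+\tau)}$ typical vectors. This list does not depend on $A$.

Fix $y$ in the list, and a coordinate $i$ with $|y_i-X_i|>q^{-t-1}$. Condition on all entries of row $a$ other than $A_{ai}$. The row satisfies the second condition in (16) with probability at most

$$\frac{18\kappa Qq^{t+1-t'}+1}{Q}\le\frac{19\kappa q}{\psi}\le\frac{q^2}\psi\le\psi^{-(1-2\tau)}.$$

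The rows are independent, and $m(1-2\tau)\ge(\beta+3\tau)\kappa$. The union bound shows that (16) has probability at most

$$(14\psi^{-2\tau})^\kappa\le(14/q^2)^\kappa=o(N^{-2}).$$

### D. Error and Memory

All the failure probabilities above total $o(N^{-2})$. On success,

$$\|\widehat f-f\|\le2wq^{s-1}+w\le3wN^\tau.$$

On failure, the error is at most $2N$. The mean square error per flow is thus at most $9w^2N^{2\tau}+o(1)$, uniformly over admissible streams.

The number of bits per flow in a block is

$$\frac{\log p+m\log D}{\kappa}\le\Big[R(\alpha)+\tau+\frac{(\beta+3\tau)(\bar\alpha+\tau)}{1-2\tau}+o(1)\Big]L.$$

The leftover flows contribute nothing as $n\to\infty$. Given $\gamma>0$, a sufficiently large $s$ meets both requirements of Definition 2 with $r=R(\alpha)+\bar\alpha\beta$. ■

## VI. Conclusion

For single-scale sources, we determined the leading-order memory of approximate per-flow counting when $\alpha\le1/2$ or the entropy profile is convex. In these cases, compression via dimensionality reduction is optimal among all one-pass algorithms. The upper layer of the braid pays the Shannon rate, and the lower layer pays for guard bits at the d-rate.

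The results concern large flows in worst-case order. They do not settle the cases of random arrival order or of flows with only a few packets. Equality in (1) remains open for nonconvex profiles with $\alpha>1/2$. For flows of widely different scales, we have only the lower bound of Theorem 2. Finally, our decoder takes time linear in $n$ for fixed $N$, but searches exhaustively within each block. We do not know whether message passing can attain the same rate.
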